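\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\title{Convex functions are Bregman along martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman's condition asks that $x_k \to y$ imply $D_h(y,x_k) \to 0$. Pauwels showed that a continuous Legendre function with compact domain satisfies it only when that domain is a polytope. We prove that on every convex body of $\RR^n$, the condition holds along almost every path of every martingale. This follows from a maximal inequality valid for all Bregman divergences: $\EE \sup_k D_h(X_\infty,X_k) \leq K_n\, \EE D_h(X_\infty,X_0)$, where the best constant is at least $n+1$ and at most of order $n^4 \log n$. In particular, consistent posterior means converge almost surely in Bregman loss, boundary parameters included. The almost sure statement is false in infinite dimension.
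\end{abstract}

\section{Introduction}

Throughout, $C$ is a convex body of $\RR^n$, that is, a compact convex set with interior points. The function $h \colon C \to \RR$ is assumed to be
\begin{itemize}
  \item convex and continuous on $C$,
  \item differentiable, hence continuously differentiable, on $\inte C$.
\end{itemize}
The case we have in mind is that of Legendre functions \cite[Section 26]{rockafellar}, whose gradient blows up at the boundary. For $y \in C$ and $x \in \inte C$, write
\begin{align*}
  D_h(y,x) = h(y) - h(x) - \langle \nabla h(x), y-x \rangle \geq 0.
\end{align*}
One of the axioms imposed on $h$ by Bregman \cite{bregman} is that for sequences in $\inte C$ and points $y \in C$,
\begin{align}
  x_k \to y \quad \Longrightarrow \quad D_h(y,x_k) \to 0. \tag{B} \label{eq:B}
\end{align}
By a theorem of Pauwels \cite[Theorem 1]{pauwels}, a Legendre function $h$ as above satisfies \eqref{eq:B} exactly when $C$ is a polytope.

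\subsection{Martingale sequences}

Bregman divergences are tied to conditional expectations, which are the optimal predictors for all of them at once \cite{banerjee}. This singles out a class of sequences on which to test \eqref{eq:B}.

\begin{definition}
An interior martingale is a sequence $(X_k)_{k \in \NN}$ of random points of $\inte C$, adapted to a filtration $(\FF_k)_{k \in \NN}$, with $\EE[X_{k+1} \mid \FF_k] = X_k$ for all $k$.
\end{definition}

Such a sequence has an almost sure limit $X_\infty \in C$, possibly on the boundary, and $X_k = \EE[X_\infty \mid \FF_k]$. For integers $j \leq k$ and for $k \leq l \leq \infty$,
\begin{align}
  \EE[D_h(X_l,X_j) \mid \FF_k] = D_h(X_k,X_j) + \EE[h(X_l) \mid \FF_k] - h(X_k). \label{eq:drift}
\end{align}
No integrability of the gradient is needed here: the integrand is nonnegative, and the identity can be checked on each of the events $\{\|\nabla h(X_j)\| \leq r\} \in \FF_k$. In particular,
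\begin{align}
  \EE D_h(X_\infty,X_k) = \EE[h(X_\infty) - h(X_k)] \underset{k \to \infty}{\longrightarrow} 0. \label{eq:mean}
\end{align}
Thus \eqref{eq:B} always holds in the mean. This does not determine its behavior along individual paths.

\subsection{Statistical examples}
\label{sec:examples}

\paragraph{Bayesian estimation:} A parameter $Y$ is drawn from a prior on $C$, and $X_k$ is its posterior mean after $k$ observations. If $Y$ can be recovered from the full sequence of observations, then $X_\infty = Y$. The loss suffered at time $k$ is $D_h(Y,X_k)$.

\paragraph{Quantum tomography:} This is the special case where $C$ is the set of density matrices of a given size, viewed in its affine hull, and $h(x) = \tr (x \log x)$. Then $X_k$ is the Bayesian mean estimator \cite{blume} and $D_h$ is the quantum relative entropy. The domain is not a polytope, and priors which charge low rank states put $Y$ on the boundary.

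\paragraph{Probability forecasts:} If $C$ is a simplex and $X_\infty$ is a random vertex, then $X_k$ lists the conditional probabilities of finitely many outcomes and $D_h$ is a proper scoring rule \cite{gneiting}. The quantity $\sup_k D_h(X_\infty,X_k)$ is the loss of the forecast which, in hindsight, was the worst.

\subsection{Pathwise convergence analysis}

The usual way to pass from \eqref{eq:mean} to almost sure convergence is a maximal inequality. For $h = \|\cdot\|^2$, it is provided by Doob's $L^2$ inequality and the triangle inequality. For Shannon's entropy and a vertex valued limit, it is Chung's lemma \cite{chung}, a standard tool for the Shannon--McMillan--Breiman theorem. For general convex functions, the closest work we know is the theory of Bregman variation of Bogdan, Kutek and Pietruska-Pa{\l}uba \cite{bogdan}. It develops identities such as \eqref{eq:drift} and, in discrete time, controls the sum of the consecutive divergences $D_h(X_{k+1},X_k)$.

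These tools do not cover a general $h$. The process $D_h(X_\infty,X_k)$ is not adapted, so Doob's inequality does not apply to it. There is no triangle inequality with which to compare it to consecutive divergences. Rates of Euclidean convergence do not help either: from a sequence violating \eqref{eq:B}, one can extract another which violates it and converges as fast as one wishes.

\subsection{Main results}

On a curved domain, sequences which violate \eqref{eq:B} exist for every Legendre function. Can a martingale follow such sequences with positive probability? It cannot, and the obstruction is quantitative and independent of $h$ and $C$.

\begin{theorem}
\label{th:main}
There is a constant $K_n$, depending only on $n$, such that for all $C$ and $h$ as above and every interior martingale,
\begin{align}
  \EE\Big[\sup_{k \in \NN} D_h(X_\infty,X_k)\Big] \leq K_n\, \EE D_h(X_\infty,X_0). \label{eq:max}
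\end{align}
Moreover:
\begin{itemize}
  \item $D_h(X_\infty,X_k) \to 0$ almost surely.
  \item The smallest such constant satisfies $n+1 \leq K_n \leq c\, n^4 \log(n+1)$, where $c$ is universal.
\end{itemize}
\end{theorem}

The upper bound is proved in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}. We also obtain two exact constants: $K_1 = 2$, and the best constant for probability forecasts on $m \geq 2$ outcomes is $m$. We do not determine the exact order of growth of $K_n$. Section \ref{sec:extensions} contains a jump inequality, a version without compactness or smoothness, and a counterexample in infinite dimension.

Two general ideas are borrowed. The first is to derive a martingale inequality from a deterministic hedging strategy, as was done for Doob's inequalities in \cite{acciaio}. The second is to summarize a stream of vectors by repeated merging and discarding, as in \cite{bentley,agarwal,chan}. The summaries of \cite{chan} have a size independent of the length of the stream but exponential in the dimension. Those of \cite{woodruff} have polynomial size, but their bounds involve the length of the stream and a bit complexity or condition number, none of which is bounded here. Our summaries consist of averages of past vectors, and the cost of forming these averages is controlled separately.

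\section{The maximal inequality}
\label{sec:upper}

\subsection{Intuition: following a few past iterates}

According to \eqref{eq:drift}, the processes $k \mapsto D_h(X_k,X_j)$ all have the same drift, whatever $j \leq k$. Following $m$ of them at a time therefore costs $m$ times this drift. Exchanging one of them for the current iterate costs nothing, because $D_h(X_k,X_k) = 0$. The next definition allows any exchange which does not increase the current value.

\begin{definition}
A hedge of mass $m$ is a family of Borel maps $(x_0,\ldots,x_k) \mapsto \mu_k$ from $(\inte C)^{k+1}$ to $\RR_+^{k+1}$, $k \in \NN$, such that $\sum_j \mu_k(j) \leq m$ and the functions $\Phi_k(y) = \sum_{j=0}^k \mu_k(j) D_h(y,x_j)$ satisfy
\begin{align}
  \Phi_k(x_k) \leq \Phi_{k-1}(x_k), \qquad k \geq 1. \label{eq:hedge}
\end{align}
The hedge covers a point $y \in C$ if $\max_{j \leq k} D_h(y,x_j) \leq \Phi_k(y)$ for every sequence and every $k$.
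\end{definition}

\begin{lemma}
\label{lem:account}
Evaluate a hedge of mass $m$ along an interior martingale. For all $k \in \NN$,
\begin{align*}
  \EE\Big[\Phi_k(X_\infty) + \sum_{i=1}^k \big(\Phi_{i-1}(X_i) - \Phi_i(X_i)\big)\Big] \leq m\, \EE D_h(X_\infty,X_0).
\end{align*}
If the hedge covers all the values of $X_\infty$, then \eqref{eq:max} holds for this martingale with constant $m$.
\end{lemma}

\begin{proof}
The weights $\mu_i$ are $\FF_i$-measurable, and $\EE[h(X_l) \mid \FF_i] \geq h(X_i)$ for $i \leq l \leq \infty$. Hence \eqref{eq:drift} gives
\begin{align*}
  \EE \Phi_i(X_l) \leq \EE \Phi_i(X_i) + m\, \EE[h(X_l) - h(X_i)].
\end{align*}
Since $\Phi_0(X_0) = 0$, an induction using \eqref{eq:hedge} shows that these expectations are finite. Add the inequalities with $l = i+1$, $i < k$, to the one with $(i,l) = (k,\infty)$, and use \eqref{eq:mean}. This proves the first assertion. For the second, drop the sum, which is nonnegative, and apply monotone convergence to $\max_{j \leq k} D_h(X_\infty,X_j)$.
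\end{proof}

\begin{corollary}
\label{cor:simple}
Inequality \eqref{eq:max} holds with constant $2$ if $n=1$, and with constant $m$ if $X_\infty$ takes at most $m$ values.
\end{corollary}

\begin{proof}
Given a continuous function $\varphi$ on $\inte C$, put a unit weight on the first index $j \leq k$ which maximizes $\varphi(x_j)$. At each step this weight stays in place or moves to the newest index, so it defines a hedge of mass $1$. The sum of the hedges associated with $\varphi = D_h(y_i,\cdot)$, $1 \leq i \leq m$, covers $y_1,\ldots,y_m$. If $n=1$, then $D_h(y,\cdot)$ is nonincreasing to the left of $y$ and nondecreasing to its right. So the sum of the hedges associated with $\varphi(x) = \pm x$ covers all of $C$.
\end{proof}

The argument for $n=1$ is a discrete form of the running maximum martingales of Az\'ema and Yor \cite{azema}. In higher dimension, arbitrarily many past iterates can each be the worst one for some $y$, and we must approximate. Two difficulties arise. Replacing several iterates by their average loses a dimensional factor, and such losses must not compound over time. Also, the gradients $\nabla h(x_j)$ are unbounded, so no discretization can be fixed in advance.

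\subsection{A hedge of polynomial mass}

\begin{proposition}
\label{prop:hedge}
There is a hedge which covers every point of $C$ and has mass $m_n \leq c\, n^4 \log(n+1)$, where $c$ is universal.
\end{proposition}

The proof uses one lemma for each of the two difficulties. Fix a sequence $(x_j)_{j \in \NN}$ in $\inte C$, set $d = n+2$, and define the following vectors of $\RR^d$:
\begin{align*}
  v_j = \big(1,\ -\nabla h(x_j),\ \langle \nabla h(x_j),x_j \rangle - h(x_j)\big), \qquad \hat y = (h(y),y,1).
\end{align*}
Then $D_h(y,x_j) = \langle v_j, \hat y \rangle$.

We recall the Minkowski--Radon theorem \cite[\S 34]{bonnesen}: if $P$ is a compact convex set of dimension at most $d-1$ and $\bar v$ is its centroid within its affine hull, then $d \bar v - v \in (d-1) P$ for all $v \in P$. For a nonempty finite set $J \subset \NN$, the polytope $P_J = \conv\{v_j : j \in J\}$ lies in an affine hyperplane. So there is a probability vector $(\lambda_j)_{j \in J}$ such that $d \sum_j \lambda_j v_j - v_i \in (d-1)P_J$ for all $i \in J$. These vectors form a compact convex set. Choose the one of least Euclidean norm and put
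\begin{align*}
  c_J(y) = \sum_{j \in J} \lambda_j D_h(y,x_j).
\end{align*}
Since $\langle \cdot, \hat y \rangle \geq 0$ on $P_J$, we have
\begin{align}
  c_J(y) \leq \max_{j \in J} D_h(y,x_j) \leq d\, c_J(y), \qquad y \in C. \label{eq:centroid}
\end{align}

\begin{lemma}
\label{lem:merge}
Let $x \in C$, $N \geq 1$ and $L = \lceil \log_2(dN) \rceil$. Every partition $\GG$ of a finite subset of $\NN$ has a coarsening $\GG'$ with at most $2dL$ parts such that
\begin{align*}
  \sum_{J \in \GG'} c_J(x) \leq \Big(1 + \frac1N\Big) \sum_{J \in \GG} c_J(x).
\end{align*}
\end{lemma}

\begin{proof}
Call $c_J(x)$ the price of $J$, and let $p$ be the total price of $\GG$. By \eqref{eq:centroid}, the price of a union is at most $d$ times the largest price of its constituents, however many there are.

As long as there are $2d$ parts with prices in a common interval $(2^{-i}p, 2^{1-i}p]$, $1 \leq i \leq L$, replace $2d$ such parts by their union. Its price is at most $2d \cdot 2^{-i}p$, so the total price does not increase. When this process stops, all prices are at most $p$, and at most $(2d-1)L$ of them exceed $2^{-L}p$. Unite the remaining parts, if any. The resulting part has price at most $d\, 2^{-L} p \leq p/N$.
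\end{proof}

Lemma \ref{lem:merge} can be applied $N$ times in succession at the cost of a factor $e$, and the number of parts is only logarithmic in $N$. The next lemma organizes an infinite sequence so that no index is involved in more than $N$ applications.

\begin{lemma}
\label{lem:blocks}
There are an integer $N$ depending only on $d$, with $\log N = O(d \log d)$, and a procedure which reads any sequence $v_0,v_1,\ldots \in \RR^d$ and maintains a collection of disjoint sets of indices, called blocks. At time $t$, it creates the block $\{t\}$. Knowing only $v_0,\ldots,v_t$, it then performs finitely many operations, each of which deletes a block or replaces two blocks by their union. The following properties hold.
\begin{enumerate}
  \item[(a)] At the end of each time step there are at most $2d+1$ blocks.
  \item[(b)] If $U_t$ is the union of the blocks at the end of time $t$, then for all $z \in \RR^d$,
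  \begin{align*}
    \max_{j \leq t} |\langle v_j,z \rangle| \leq 2 \max_{j \in U_t} |\langle v_j,z \rangle|.
  \end{align*}
  \item[(c)] Each index takes part in at most $N$ unions.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta_t = \conv\{\pm v_0,\ldots,\pm v_t\}$ and $\Theta_{-1} = \{0\}$. In the exterior powers of $\RR^d$, define
\begin{align*}
  \Lambda_t^r = \conv\{u_1 \wedge \cdots \wedge u_r : u_1,\ldots,u_r \in \Theta_t\}, \qquad \Lambda_t^0 = [-1,1].
\end{align*}
These sets are convex, symmetric and nondecreasing in $t$. Note that $\Lambda_t^1 = \Theta_t$ and $\Lambda_t^{d+1} = \{0\}$. Set
\begin{gather*}
  \delta = \frac{1}{2d+2}, \qquad \epsilon = \frac{\delta}{6d+4}, \qquad q = \Big\lceil \log_2 \frac1\epsilon \Big\rceil,\\
  Q = \Big(1 + \frac2\epsilon\Big)^d + 1, \qquad N = d(qQ+1).
\end{gather*}
Then $Q$ and $N$ are integers, and $\log N = O(d \log d)$.

\paragraph{The procedure.} Blocks travel down through levels $r = d, d-1, \ldots, 0$. Each level has a waiting block $W_r$. Each level $r \geq 1$ also has a stored block $S_r$ and a date $a_r$. Initially $W_r$ and $S_r$ are empty and $a_r = -1$. Empty sets are not counted as blocks, and a union with an empty set is not counted as an operation.

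At time $t$, the block $\{t\}$ arrives at level $d$. Whenever a block $I$ arrives at level $r$ at time $t$, do the following.
\begin{enumerate}
  \item Dispose of $W_r$ if it is nonempty. If $r=0$, delete it. If $r \geq 1$, delete it provided that for every $j \in W_r$ there is $i \in S_r$ with $v_j - v_i \in \delta \Theta_t$. Otherwise \emph{accept} it, that is, replace $S_r$ by $S_r \cup W_r$.
  \item Set $W_r = I$.
  \item If $r \geq 1$ and $\Lambda^r_{a_r} \subset \epsilon \Lambda^r_t$, \emph{flush} the level: send $S_r \cup W_r$ to level $r-1$, where it arrives at the same time $t$, empty $S_r$ and $W_r$, and set $a_r = t$.
\end{enumerate}
Property (a) is clear. Each level receives at most one block per time step. If $s<t$ are consecutive arrival times at level $r$, then
\begin{align}
  \Lambda_s^{r+1} \subset \epsilon \Lambda_t^{r+1}. \label{eq:growth}
\end{align}
Indeed, both sides are $\{0\}$ if $r=d$, and otherwise $s$ and $t$ are consecutive flush times of level $r+1$.

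\paragraph{Proof of (b).} Fix $t$. Note that $t \in U_t$, and let $V = \{0\} \cup \{v_i : i \in U_t\}$. We show by induction on $r$ that if $j$ has been deleted at level $r$ by the end of time $t$, then
\begin{align*}
  v_j \in V + (r+1)\delta\, \Theta_t.
\end{align*}
For $r=0$, \eqref{eq:growth} gives $v_j \in \epsilon \Theta_t \subset \delta \Theta_t$. For $r \geq 1$, we have $v_j \in v_i + \delta \Theta_t$ for an index $i$ which belonged to $S_r$. Such an index is either in $U_t$ or has been deleted at a level lower than $r$, which completes the induction.

Since $(d+1)\delta = 1/2$, all of $v_0,\ldots,v_t$ lie in $V + \frac12 \Theta_t$. Therefore
\begin{align*}
  \max_{j \leq t} |\langle v_j,z \rangle| \leq \max_{j \in U_t} |\langle v_j,z \rangle| + \frac12 \max_{j \leq t} |\langle v_j,z \rangle|,
\end{align*}
which is (b).

\paragraph{Proof of (c).} Fix a level $r \geq 1$.

\begin{claim}
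Suppose that $Q$ blocks are accepted at level $r$ at times in $(a,b]$, with no flush of this level in between, where $a$ is $-1$ or an arrival time at this level. Then $\Lambda^r_a \subset \frac12 \Lambda^r_b$.
\end{claim}

To prove the claim, choose in each of these blocks an index for which the test of step 1 failed. This gives $Q$ vectors of $\Theta_b$. Their translates of $\frac\epsilon2 \Theta_b$ are contained in $(1+\frac\epsilon2)\Theta_b$. Comparing volumes in the span of $\Theta_b$, we see that these translates cannot be pairwise disjoint. Hence two of the chosen indices, say $i$ accepted before $j$, satisfy
\begin{align*}
  w = v_j - v_i \in \epsilon \Theta_b.
\end{align*}
The block of $j$ arrived at some time $s$ and was accepted at the next arrival time $t$, so $a \leq s < t \leq b$. We have $i,j \leq s$, hence $w \in 2\Theta_s$. As $i$ was in $S_r$ when $j$ failed the test, $w \notin \delta \Theta_t$. By separation, there is $z \in \RR^d$ with
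\begin{align*}
  \max_{u \in \Theta_t} |\langle u,z \rangle| = 1, \qquad \langle w,z \rangle > \delta.
\end{align*}
The normalization is possible because $w$ is in the span of $\Theta_t$.

Consider the interior product $\iota_z$, the linear map given by
\begin{align*}
  \iota_z(u_1 \wedge \cdots \wedge u_p) = \sum_{l=1}^p (-1)^{l-1} \langle u_l,z \rangle \bigwedge_{l' \neq l} u_{l'}.
\end{align*}
It maps $\Lambda_t^p$ into $p\, \Lambda_t^{p-1}$. For $\xi \in \Lambda_s^r$, we have the identity
\begin{align*}
  \langle w,z \rangle\, \xi = \iota_z(w \wedge \xi) + w \wedge \iota_z \xi.
\end{align*}
By \eqref{eq:growth}, $w \wedge \xi \in 2\Lambda_s^{r+1} \subset 2\epsilon \Lambda_t^{r+1}$, so the first term on the right is in $2(r+1)\epsilon \Lambda_b^r$. Since $w \in \epsilon \Theta_b$ and $\iota_z \xi \in r \Lambda_t^{r-1}$, the second term is in $r \epsilon \Lambda_b^r$. Thus
\begin{align*}
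  \xi \in \frac{(3r+2)\epsilon}{\delta} \Lambda_b^r \subset \frac12 \Lambda_b^r.
\end{align*}
As $\Lambda_a^r \subset \Lambda_s^r$, the claim follows.

Now suppose that the $qQ$-th acceptance since the date $a_r$ occurs at time $t$. Applying the claim to $q$ successive runs of $Q$ acceptances gives $\Lambda^r_{a_r} \subset 2^{-q} \Lambda_t^r \subset \epsilon \Lambda_t^r$, so the level is flushed at time $t$. Consequently an index takes part in at most $qQ+1$ unions at each level $r \geq 1$. There are no unions at level $0$, and (c) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hedge}]
Run the procedure of Lemma \ref{lem:blocks} on $(v_j)_{j \in \NN}$ and let $L = \lceil \log_2(dN) \rceil$. We equip each block $I$ with a partition $\GG(I)$ into at most $2dL$ parts and with a depth $\ell(I) \in \NN$. A newly created singleton has the trivial partition and depth $0$. When $I$ and $I'$ are united at time $t$, we obtain $\GG(I \cup I')$ by applying Lemma \ref{lem:merge} to $\GG(I) \cup \GG(I')$ at the point $x_t$, and we set
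\begin{align*}
  \ell(I \cup I') = 1 + \max\{\ell(I),\ell(I')\}.
\end{align*}
The depth of a block is the largest number of unions in which one of its indices has taken part. It is at most $N$ by (c). Summing over the blocks present at the end of time $t$, define
\begin{align}
  \Phi_t(y) = 2ed \sum_I \Big(1+\frac1N\Big)^{-\ell(I)} \sum_{J \in \GG(I)} c_J(y). \label{eq:Phi}
\end{align}

This is a nonnegative combination of the functions $D_h(\cdot,x_j)$, $j \leq t$. By (a), its total weight is at most
\begin{align*}
  m_n = 2ed \cdot (2d+1) \cdot 2dL = O(d^4 \log d).
\end{align*}
Make the choices in Lemma \ref{lem:merge} in lexicographic order. The weights are then semialgebraic functions of $(v_j,\hat x_j)_{j \leq t}$, hence Borel functions of $(x_0,\ldots,x_t)$.

To check \eqref{eq:hedge}, follow the value of the right hand side of \eqref{eq:Phi} at $y = x_t$ through the operations of time $t$. Creating $\{t\}$ adds a multiple of $D_h(x_t,x_t) = 0$. A deletion removes nonnegative terms. In a union, the factor $1+1/N$ of Lemma \ref{lem:merge} is offset by the increase in depth. Hence $\Phi_t(x_t) \leq \Phi_{t-1}(x_t)$.

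Finally, let $y \in C$. Each $j \in U_t$ belongs to a part $J$ appearing in \eqref{eq:Phi}. Since $(1+1/N)^{-N} \geq 1/e$, \eqref{eq:centroid} gives $D_h(y,x_j) \leq d\, c_J(y) \leq \Phi_t(y)/2$. Property (b) with $z = \hat y$ shows that the hedge covers $y$.
\end{proof}

\subsection{Condition \eqref{eq:B} holds almost surely}

Lemma \ref{lem:account} and Proposition \ref{prop:hedge} prove \eqref{eq:max} with $K_n \leq m_n$. Apply this inequality to the martingale started at time $k$. By \eqref{eq:mean},
\begin{align*}
  \EE\Big[\sup_{j \geq k} D_h(X_\infty,X_j)\Big] \leq K_n\, \EE[h(X_\infty) - h(X_k)] \underset{k \to \infty}{\longrightarrow} 0.
\end{align*}
Hence $\limsup_j D_h(X_\infty,X_j)$ has expectation zero and vanishes almost surely. Only the lower bound in Theorem \ref{th:main} remains to be proved.

\section{Dependence on the dimension}
\label{sec:lower}

Let $\Delta_m$ be the probability simplex with vertices $e_1,\ldots,e_m$, viewed as a convex body of dimension $m-1$. In the following example, the martingale hardly moves at first, yet it makes each outcome in turn the least likely one. The function $h$ penalizes a forecast heavily when its least likely outcome occurs.

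\begin{proposition}
\label{prop:lower}
Let $m \geq 2$ and $\theta \in (0,1)$. There are a continuous, strictly convex Legendre function $h$ on $\Delta_m$, with $-(1+\theta)/m \leq h \leq 0$, and an interior martingale converging to a random vertex, such that
\begin{align*}
  \PP\Big(\max_{k \leq m} D_h(X_\infty,X_k) \geq 1-\theta\Big) \geq 1-\theta.
\end{align*}
\end{proposition}

\begin{proof}
Let $z_0$ be the barycenter, $\eta = \theta/m$, and $z_i = z_0 - \rho(e_i - z_0)$ for $1 \leq i \leq m$. We take $\rho>0$ so small that the points $z_i$ and
\begin{align*}
  z_i' = z_{i-1} - \frac{1-\eta}{\eta}(z_i - z_{i-1})
\end{align*}
are interior. The $i$-th coordinate of $z_i$ is strictly smaller than all the others.

Start from $X_0 = z_0$. At each time $i = 1,\ldots,m$, move from $z_{i-1}$ to $z_i$ with probability $1-\eta$. Otherwise move to $z_i'$ and stay there until time $m$. For $k \geq m$, let $X_{k+1} = (X_k + e_i)/2$, where $i$ is drawn according to the probability vector $X_k$. This defines an interior martingale. Its increments tend to zero, so its limit is a vertex. It visits all of $z_1,\ldots,z_m$ by time $m$ with probability at least $(1-\eta)^m \geq 1-\theta$. It thus suffices to find $h$ with $D_h(e_i,z_i) \geq 1-\theta$ for all $i$.

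For $p>0$, let $g(x) = -(\sum_j x_j^{-p})^{-1/p}$ on the positive orthant, extended by $0$ on its boundary; here subscripts denote coordinates. This function is convex by the reverse Minkowski inequality. It satisfies $-\min_j x_j \leq g(x) \leq 0$, so it is continuous and takes values in $[-1/m,0]$ on $\Delta_m$. By homogeneity, $g(x) = \langle \nabla g(x),x \rangle$, and so
\begin{align*}
  D_g(e_i,x) = -\partial_i g(x) = \Big(\sum_{j=1}^m (x_i/x_j)^p\Big)^{-1-1/p}.
\end{align*}
At $x = z_i$ this tends to $1$ as $p \to \infty$. Fix $p$ such that it is at least $1-\theta$ for all $i$, and set
\begin{align*}
  h(x) = g(x) + \frac{\theta}{m \log m} \sum_{j=1}^m x_j \log x_j.
\end{align*}
The entropy term makes $h$ strictly convex and Legendre. This term takes values in $[-\theta/m,0]$, and $D_h \geq D_g$.
\end{proof}

For this example, the left hand side of \eqref{eq:max} is at least $(1-\theta)^2$, while $\EE D_h(X_\infty,X_0) \leq (1+\theta)/m$ by \eqref{eq:mean}. Letting $\theta \to 0$ with $m = n+1$ gives $K_n \geq n+1$, which completes the proof of Theorem \ref{th:main}. It also shows that both constants in Corollary \ref{cor:simple} are optimal.

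\section{Extensions}
\label{sec:extensions}

\subsection{Jumps and variation}

The same hedge controls the oscillations of the path. For $\lambda>0$, let $\nu_\lambda$ be the supremum of the integers $r$ for which there are times
\begin{align*}
  j_1 < k_1 \leq j_2 < k_2 \leq \cdots \leq j_r < k_r
\end{align*}
with $D_h(X_{k_i},X_{j_i}) \geq \lambda$ for all $i$. These times may depend on the whole path.

\begin{corollary}
For every interior martingale and every $\lambda>0$,
\begin{align*}
  \lambda\, \EE \nu_\lambda \leq m_n\, \EE D_h(X_\infty,X_0).
\end{align*}
Moreover, for every $p>1$, almost surely,
\begin{align*}
  \sup_{k_0<k_1<\cdots}\ \sum_i D_h(X_{k_{i+1}},X_{k_i})^p < \infty.
\end{align*}
\end{corollary}

For $h = \|\cdot\|^2$, the second assertion is L\'epingle's theorem that martingale paths have finite variation of every order greater than $2$ \cite{lepingle}. The first is then the corresponding jump inequality, see \cite{pisier}.

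\begin{proof}
Let $\tau_0 = 0$, and let $\tau_{i+1}$ be the first $k > \tau_i$ such that $D_h(x_k,x_j) \geq \lambda$ for some $j$ with $\tau_i \leq j < k$. For $\tau_i \leq k < \tau_{i+1}$, let $\Phi_k$ be given by Proposition \ref{prop:hedge} applied to $(x_{\tau_i},\ldots,x_k)$. At each restart $k = \tau_i$, $i \geq 1$, we have $\Phi_{k-1}(x_k) \geq \lambda$ and $\Phi_k(x_k) = 0$. So this is again a hedge of mass $m_n$.

For times as in the definition of $\nu_\lambda$, induction gives $\tau_i \leq k_i$. There are therefore at least $\nu_\lambda$ restarts, and Lemma \ref{lem:account} yields the first assertion.

The supremum in the second assertion is at most $\sum_{l \in \mathbb{Z}} 2^{(l+1)p} \nu_{2^l}$. The sum over $l \leq 0$ has finite expectation because $p>1$. The sum $\sum_{l>0} \nu_{2^l}$ also has finite expectation. Almost surely, its terms are thus finite and only finitely many of them are nonzero.
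\end{proof}

\subsection{Nonsmooth $h$, unbounded domains and boundary iterates}

The proof of \eqref{eq:max} uses the nonnegativity of the divergence only at later points of the path. This allows us to drop the standing assumptions.

\begin{corollary}
\label{cor:general}
Let $h \colon \RR^n \to \RR \cup \{+\infty\}$ be proper, convex and lower semicontinuous. Let $(X_k)_{k \in \NN}$ be a uniformly integrable martingale with $\EE h(X_\infty) < \infty$. Let $(g_k)_{k \in \NN}$ be an adapted sequence in $\RR^n$ such that, almost surely,
\begin{align*}
  D_{l,k} = h(X_l) - h(X_k) - \langle g_k, X_l - X_k \rangle \geq 0, \qquad k \leq l \leq \infty.
\end{align*}
Then $\EE \sup_k D_{\infty,k} \leq m_n\, \EE[h(X_\infty) - h(X_0)]$, and $D_{\infty,k} \to 0$ almost surely.
\end{corollary}

\begin{proof}
Subtracting an affine minorant from $h$, and its slope from $g_k$, we may assume that $h \geq 0$. Jensen's inequality gives $\EE h(X_k) \leq \EE h(X_\infty)$. Lower semicontinuity and Fatou's lemma then give $\EE h(X_k) \to \EE h(X_\infty)$. Thus \eqref{eq:drift} and \eqref{eq:mean} remain valid.

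Construct the hedge with $g_j$ in place of $\nabla h(X_j)$. Its weights are adapted. The proof of \eqref{eq:max} evaluates $c_J$ only at points $y = X_l$ with $\max J \leq l \leq \infty$. At these points $\langle v_j,\hat y \rangle = D_{l,j} \geq 0$ for all $j \in J$, so \eqref{eq:centroid} holds. The rest of the argument is unchanged.
\end{proof}

The hypothesis holds for any adapted choice of subgradients. It also holds in the quantum example of Section \ref{sec:examples} when $X_k$ is singular. In that case, take $g_k$ equal to $\log X_k$ on the range of $X_k$ and to $0$ on its kernel. If $\Pi_k$ is the orthogonal projection onto this kernel, then $\EE \tr(\Pi_k X_l) = 0$ for $l \geq k$. The range of $X_l$ is therefore almost surely contained in that of $X_k$, and $D_{l,k}$ is their relative entropy, which is nonnegative. So for every prior, if the observations determine the state, the relative entropy of the state with respect to its Bayesian mean estimator tends to zero almost surely.

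\subsection{Infinite dimension}

Compactness of $C$ and continuity of $h$ are enough for \eqref{eq:mean}, but not for almost sure convergence. In the next statement the divergence is defined through the directional derivative, $D_h(y,x) = h(y) - h(x) - h'(x;y-x)$.

\begin{corollary}
There are a compact convex subset $C$ of a Hilbert space, a continuous strictly convex function $h$ on $C$, and a martingale in $C$, such that $\EE D_h(X_\infty,X_k) \to 0$ while $\limsup_k D_h(X_\infty,X_k) = +\infty$ almost surely.
\end{corollary}

\begin{proof}
For $i \geq 1$, let $h_i$ and $(Z^i_k)_{k \in \NN}$ be given by Proposition \ref{prop:lower} with $m = 2^i$ and $\theta = 1/2$, the martingales being independent. Let $C = \prod_i \Delta_{2^i}$. The map $(x^i)_i \mapsto (2^{-i}x^i)_i$ identifies $C$ with a compact convex subset of $\ell_2$.

The series $h(x) = \sum_i i\, h_i(x^i)$ converges uniformly, so $h$ is continuous and strictly convex. When each $x^i$ is interior, monotone convergence of difference quotients gives
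\begin{align*}
  D_h(y,x) = \sum_i i\, D_{h_i}(y^i,x^i).
\end{align*}
Define a martingale in $C$ by $X_k^i = Z^i_{\max(k-i,0)}$. Summing \eqref{eq:mean} over the factors gives $\EE D_h(X_\infty,X_k) = \EE[h(X_\infty) - h(X_k)]$, which tends to $0$.

The events $\{\sup_k D_{h_i}(Z^i_\infty,Z^i_k) \geq 1/2\}$ are independent and have probability at least $1/2$. Almost surely, infinitely many of them occur. On the $i$-th one, $\sup_{k \geq i} D_h(X_\infty,X_k) \geq i/2$.
\end{proof}

\end{document}
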